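# Gamma and the Worst-Case Complexity of Newton Continuation along a Segment

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND MAIN RESULTS

Let $\mathscr H_d$, $d=(d_1,\dots,d_m)$, be the space of polynomial systems
$$f\colon \mathbb C^{n+1}\to\mathbb C^m,\qquad m\le n,$$
whose $j$th component is homogeneous of degree $d_j$, and let $D=\max d_j$. We study how many Newton steps are needed to follow a zero when $f$ moves along a line segment, and how far this number is determined by Smale's invariant $\gamma$.

Nonzero vectors are identified with points of projective space, which carries the distance $d_R(x,y)=\arccos\big(|\langle x,y\rangle|/(\|x\|\|y\|)\big)$. Suppose that $A=Df(x)|_{x^\perp}$ is onto, with Moore–Penrose inverse $A^\dagger$. The projective Newton map is $N_f(x)=x-A^\dagger f(x)$, and one sets
$$\beta(f,x)=\frac{\|A^\dagger f(x)\|}{\|x\|},\qquad \gamma(f,x)=\max\left(1,\ \|x\|\max_{j\ge2}\Big\|A^\dagger\frac{D^jf(x)}{j!}\Big\|^{1/(j-1)}\right),\qquad \alpha=\beta\gamma .$$
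All three are infinite if $A$ is not onto. When $\alpha(f,x)\le\alpha_0=1/137$, the Newton iterates of $x$ converge to a zero of $f$, called the associated zero.

Following Dedieu and Smale [5], an *NCM sequence* of complexity $k$ consists of pairs $(f_i,\zeta_i)$, $0\le i\le k$, such that $f_i(\zeta_i)=0$ and, for $i\ge1$, $\alpha(f_i,\zeta_{i-1})\le\alpha_0$ with associated zero $\zeta_i$. They proved the lower bounds
$$k\ge c\max\Big(1,\frac{D-1}2\Big)\,d_R(\zeta_0,\zeta_k),\qquad k\ge c\,\frac{d_R(\zeta_0,\zeta_k)}{\Delta}. \tag{1}$$
Here $\Delta$ is the mean distance from $\zeta_i$ to $\Sigma_{f_i}$, where $\Sigma_f=\{x:\operatorname{rank}Df(x)<m\}$. Throughout, $c$ and $C$ denote positive universal constants. If $\gamma\le\Gamma$ along the sequence, both right-hand sides in (1) are $O(\Gamma)$, and neither grows with $n$.

The upper bounds of Shub and Smale [11], Shub [10], and Armentano et al. [2] go through the condition number $\mu$. It is not bounded in terms of $\gamma$, since rescaling one equation changes $\mu$ but affects neither $\gamma$ nor Newton's method. Hauenstein and Liddell [6] bound the complexity of Newton homotopies by the $\gamma$-weighted length of the path of zeros, which leaves that length to be estimated. Lairez [8] uses a majorant of $\gamma$, on paths that are not segments.

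We show that on a segment $\gamma$ does control the complexity, but only through its $D$th power. For square systems of fixed degree $D\ge 2$, with $\Gamma$ large and $n\ge4D\log_2\Gamma$, the worst case has order exactly $n\Gamma^D$. We know of no earlier lower bound in which the exponent of $\Gamma$ grows with the degree, and of no earlier upper bound that depends only on $n,D,\Gamma$ and is polynomial in $n$.

A *$\Gamma$-path* is a segment $H_t=(1-t)H_0+tH_1$, $0\le t\le1$, in $\mathscr H_d$, together with a continuous curve $\zeta(t)$ such that
$$H_t(\zeta(t))=0,\qquad \gamma(H_t,\zeta(t))\le\Gamma .$$
An NCM sequence *belongs to* this path if $f_i=H_{t_i}$ with $t_i\in[0,1]$, $t_0=0$, $t_k=1$, and $\zeta_0=\zeta(0)$. The $t_i$ need not increase, and the $\zeta_i$ are not required to stay on the curve.

**THEOREM 1.** *Let $m=n\ge24$, $d=(D,\dots,D)$, and let $\ell$ be an integer with $2\le\ell\le D$. Suppose that $\Gamma\ge C\max(D,\ell^{3/2})$, and put $B=c\,\Gamma\ell^{-3/2}$. There is a $\Gamma$-path such that every NCM sequence belonging to it satisfies*
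$$k\ge nB\min\big(B^{\ell-1},\,2^{n/4}\big).$$
*Along this path, $c/\Gamma\le d_R(\zeta(t),\Sigma_{H_t})\le C/\Gamma$.*

The second theorem limits any further improvement.

**THEOREM 2.** *Let $m=n$, with arbitrary degrees. To every $\Gamma$-path belongs an NCM sequence with increasing $t_i$, with $\zeta_i=\zeta(t_i)$, and with*
$$k\le Cn\Gamma\min\big((4\Gamma)^{D-1},\ n(D+1)^{2n}\big).$$

Let $K(n,D,\Gamma)$ be the supremum, over all $\Gamma$-paths with $m=n$ and $d=(D,\dots,D)$, of the least complexity of an NCM sequence belonging to the path. Taking $\ell=D$ gives the following.

**COROLLARY 1.** *If $D\ge2$, $\Gamma\ge CD^{3/2}$ and $n\ge4D\log_2\Gamma$, then*
$$n\big(c\,\Gamma/D^{3/2}\big)^D\le K(n,D,\Gamma)\le Cn(4\Gamma)^D .$$

*Remark 1.* The dimension must grow with $\Gamma$ for this to hold. For fixed $n\ge24$ and $D\ge2$, the two theorems show that $K$ has order $\Gamma$ as $\Gamma\to\infty$.

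The least possible value of $\gamma$ at a zero is $\max(1,(D-1)/2)$ [5, Proposition 1]. Staying within a constant factor of this value does not make continuation easy, as the choice $\ell=\lfloor D^{2/3}\rfloor$ shows.

**COROLLARY 2.** *If $D\ge3$ and $n\ge\max(24,4D^{2/3})$, then $K(n,D,CD)\ge n\,2^{\lfloor D^{2/3}\rfloor}$.*

*Remark 2.* The bounds in Corollary 1 differ by a factor $D^{O(D)}$, and we do not determine the exact dependence on $D$. Also, unlike (1), Theorem 1 is a worst-case statement about a prescribed real segment. Some restriction of this kind is unavoidable, because a homotopy designed around a known zero reaches it in $O(D)$ steps [5, Remark 1].

The first bound of Theorem 2 comes from an inequality that needs no hypothesis on $\gamma$ and also covers underdetermined systems.

**THEOREM 3.** *Let $m\le n$, let $H_t$ be a segment in $\mathscr H_d$, and let $(H_{t_i},\zeta_i)$ be an NCM sequence with $t_0<\dots<t_k$. For $1\le i\le k$, denote by $\alpha_i,\gamma_i$ the values of $\alpha,\gamma$ at $(H_{t_i},\zeta_{i-1})$. Then*
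$$\sum_{i=1}^k\frac{\alpha_i}{(2\gamma_i)^D}\le1500\,m .$$

*Remark 3.* If no step is needlessly short, say $\alpha_i\ge\alpha_0/2$ for all $i\ge 1$, then $k$ is at most $Cm$ times the harmonic mean of the numbers $(2\gamma_i)^D$. This is an upper counterpart to the second bound in (1).

We use two known facts. Part (a) below is the $\alpha$-theorem of Dedieu and Shub [4], in the form given in [5, Theorem 3]. Part (b) is immediate from [5, Lemma 2], which says that $Df(y)|_{x^\perp}$ is onto when $\|x\|=1$ and $\|y-x\|\gamma(f,x)<1-\sqrt2/2$.

**THEOREM 4.** (a) *If $\alpha(f,x)\le\alpha_0$, the associated zero $\zeta$ satisfies $d_R(x,\zeta)\le\sigma\beta(f,x)$, where $\sigma=1.6328\ldots$*

(b) *If $\gamma(f,x)$ is finite, then $d_R(x,\Sigma_f)\,\gamma(f,x)\ge1/4$.*

## 2. PROOFS OF THEOREMS 1, 2 AND 3

We need four propositions. The first two concern an explicit segment: one bounds $\gamma$ along it, and the other counts the steps. The third is about pencils of subspaces, and the fourth is a standard perturbation estimate.

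The segment is built by composing smoothed folds $x\mapsto|x|-W$. Producing exponentially many oscillations by repeated folding is a familiar device; see Telgarsky [13], and Murty [9] for exponential paths in parametric programming. The smoothing $uv=\varepsilon^2$ is the one used in interior point methods. The difficulty is that the amplification which makes the path long tends to make $\gamma$ equally large. We arrange that the large coefficient $L$ below enters $\gamma$ only through its $(\ell-1)$th root.

Fix $n\ge24$, $2\le\ell\le D$ and $0<\varepsilon\le2^{-10}$, and put
$$L=\varepsilon(2\varepsilon)^{-\ell},\qquad \varphi(u)=u+Lu^\ell,\qquad \rho=\varepsilon/\ell,\qquad R=3\sqrt\ell .$$
On $[0,\varepsilon]$ we have $\varphi\le5\varepsilon/4$ and $1\le\varphi'\le3/2$. Let $r$ be the largest integer with $r\le n/4$ and $2^{r+1}\ell\le L$. Since $32\ell\le L\le\varepsilon^{-\ell}$,
$$r\ge4,\qquad r\varepsilon\le\ell\,\varepsilon\log_2(1/\varepsilon)\le\ell/100. \tag{2}$$
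Let $N=\lfloor(n-2r-5)/2\rfloor$, so that $N\ge n/8$, and let $W_j=2^{r-j}\ell$ for $0\le j\le r$.

The unknowns are $a_s,b_s$ for $0\le s\le N$, then $u_j,v_j$ for $1\le j\le r$, and $z,p,q$. We use the abbreviations
$$S=\sum_sa_s,\qquad X_0=W_0(S-1),\qquad X_j=\varphi(u_j)+\varphi(v_j)-W_j\quad(1\le j\le r).$$
For $0\le t\le4N$, let $F_t=0$ be the system
$$b_s-(t-4s)a_s=0,\qquad a_s+(t-4s)b_s-1=0\qquad(0\le s\le N), \tag{3}$$
$$u_jv_j-\varepsilon^2=0,\qquad \varphi(u_j)-\varphi(v_j)-X_{j-1}=0\qquad(1\le j\le r), \tag{4}$$
$$\ell z-X_r=0,\qquad pq=0,\qquad q-\rho=0. \tag{5}$$
There are $n$ or $n-1$ unknowns. In the second case we add one more, with the equation that sets it to zero; it plays no role below.

The system has degree at most $\ell$ and is affine in $t$. Hence
$$H_t(x_0,x)=x_0^D\,F_t(Rx/x_0)$$
is a segment in $\mathscr H_{(D,\dots,D)}$. We keep $[0,4N]$ as its parameter interval.

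The map $u\mapsto\varphi(u)-\varphi(\varepsilon^2/u)$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Therefore $F_t$ has exactly one real zero $\xi(t)$ with all $u_j>0$, and this zero is continuous in $t$. Put $\zeta(t)=(1,\xi(t)/R)$.

**PROPOSITION 1.** *For all $t\in[0,4N]$ we have $\gamma(H_t,\zeta(t))\le C(D+\ell^{3/2}/\varepsilon)$.*

The proof uses two lemmas. In the first, all quantities are evaluated at $\xi(t)$. We write $T_j(x)=|x|-W_j$ and $w_j=\max(u_j,v_j)$.

**LEMMA 1.** (i) *We have $0<S\le5/3$ and $|dS/dt|\le2$. Moreover $S\ge1$ if $t\in4\mathbb Z$, and $S\le2/3$ if $t\in4\mathbb Z+2$.*

(ii) *$0\le X_j-T_j(X_{j-1})\le3\varepsilon$ for $1\le j\le r$.*

(iii) *$\|\xi(t)\|\le R$.*

(iv) *$\sum_j\varphi'(w_j)^{-2}\le C$.*

*Proof.* By (3), $a_s=1/(1+(t-4s)^2)$, so $|da_s/dt|\le a_s$. The terms with $|t-4s|\ge2$ add up to at most $2\sum_{i\ge1}(4i-2)^{-2}=\pi^2/16<2/3$, and there is at most one other term. This gives (i).

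By (4), $\min(u_j,v_j)\le\varepsilon$ and $X_j-T_j(X_{j-1})=2\varphi(\min(u_j,v_j))$. This gives (ii).

The map $T_j$ is 1-Lipschitz and sends $[-W_{j-1},W_{j-1}]$ into $[-W_j,W_j]$. Since $|X_0|\le W_0$, we get $|X_j|\le W_j+3j\varepsilon$. Thus
$$Lw_j^\ell\le\varphi(w_j)=|X_{j-1}|+\varphi(\min(u_j,v_j))\le2W_{j-1}\le2^{1-j}L .$$
So $w_j\le1$ and $\sum w_j^2\le(1-4^{-1/\ell})^{-1}\le4\ell/3$. Also $a_s^2+b_s^2=a_s$ and $|z|\le1.03$. Hence $\|\xi\|^2\le 8\ell/3+3\le R^2$, which is (iii).

By convexity, $\varphi'(w_j)\ge\varphi(w_j)/w_j\ge\max(1,|X_{j-1}|)$. Let $\nu\ge0$ be an integer, and let $i$ be the first index, if any, with $|X_i|\le2^\nu$. The maps $T_{i+1},T_{i+2},\dots$ carry $0$ successively to $-W_{i+1},W_{i+2},W_{i+3},\dots$. By (ii) and (2), it follows that $|X_j|\ge0.97\,W_j-2^\nu$ for $j>i$. For such $j$, the inequality $|X_j|\le2^\nu$ forces $r-j\le\nu$. So at most $\nu+2$ indices satisfy it, and the sum in (iv) is at most $\sum_{\nu\ge0}(\nu+2)4^{1-\nu}$. ∎

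**LEMMA 2.** *Write $F=F_t$ and $\xi=\xi(t)$. Then $DF(\xi)$ is invertible, and for every $h\in\mathbb C^n$ with $\|h\|\le\rho$,*
$$\|DF(\xi)^{-1}F(\xi+h)\|\le C\|h\| .$$

*Proof.* The Jacobian is block triangular. Up to sign, its diagonal blocks have determinants $1+(t-4s)^2$, $u_j\varphi'(u_j)+v_j\varphi'(v_j)$, $\ell$ and $\rho$. So it is invertible.

Write $DF(\xi)^{-1}F(\xi+h)=h+\eta$, and for a polynomial $\Psi$ put
$$E[\Psi]=\Psi(\xi)+D\Psi(\xi)(h+\eta)-\Psi(\xi+h).$$
The functional $E$ is linear. It vanishes on constants and on the components of $F$, and it sends each unknown to the corresponding coordinate of $\eta$. From (3), the coordinates $a_s,b_s$ of $\eta$ vanish, so $E[X_0]=0$. From (5),
$$\eta_q=0,\qquad \eta_p=h_ph_q/\rho,\qquad \eta_z=E[X_r]/\ell .$$

We next estimate the Taylor remainder of $\varphi$. Let $u\ge0$, $\bar u=\max(u,\varepsilon)$ and $|y|\le\rho$. Then $|u+y|\le(1+1/\ell)\bar u$ and $L\ell\bar u^{\ell-1}\le\varphi'(u)$. Therefore
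$$|\varphi(u+y)-\varphi(u)-\varphi'(u)y|\le\tfrac32L\ell^2\bar u^{\ell-2}|y|^2\le2\varphi'(u)|y|^2/\rho. \tag{6}$$

Fix $j$ and write $u,v$ for $u_j,v_j$. We may assume $u\ge\varepsilon\ge v$, the other case being symmetric. Put
$$\kappa_j=(|h_u|^2+|h_v|^2)/\rho,\qquad P=E[\varphi(u)],\qquad Q=E[\varphi(v)].$$
By (6),
$$|\eta_u-P/\varphi'(u)|+|\eta_v-Q/\varphi'(v)|\le2\kappa_j. \tag{7}$$
The equations (4) give $v\eta_u+u\eta_v=h_uh_v$ and $P-Q=E[X_{j-1}]$. Since $\rho\le u$, the first of these and (7) imply
$$|vP/\varphi'(u)+uQ/\varphi'(v)|\le3u\kappa_j .$$
Let $\omega=v\varphi'(v)/(u\varphi'(u))\in(0,1]$ and $\chi=\omega P+Q$. As $\varphi'(v)\le3/2$, the last inequality gives $|\chi|\le5\kappa_j$. Solving for $P$ and $Q$,
$$P=\frac{E[X_{j-1}]+\chi}{1+\omega},\qquad Q=\frac{-\omega E[X_{j-1}]+\chi}{1+\omega}.$$
Using $E[X_j]=P+Q$, the inequality $\omega/\varphi'(v)\le1/\varphi'(u)$, and (7), we obtain
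$$|E[X_j]|\le|E[X_{j-1}]|+10\kappa_j,\qquad \max(|\eta_u|,|\eta_v|)\le\frac{|E[X_{j-1}]|}{\varphi'(w_j)}+7\kappa_j .$$
Now $\sum\kappa_j\le\|h\|^2/\rho\le\|h\|$. So $|E[X_j]|\le10\|h\|$ for all $j$, and Lemma 1(iv) gives $\|\eta\|\le C\|h\|$. ∎

*Proof of Proposition 1.* Let $\zeta=\zeta(t)$ and $A=DH_t(\zeta)|_{\zeta^\perp}$. For $b\in\mathbb C^n$, the vector $(0,DF(\xi)^{-1}b/R)$ is a preimage of $b$ under $DH_t(\zeta)$. Since $DH_t(\zeta)\zeta=0$, so is its projection onto $\zeta^\perp$. Thus $A$ is invertible and $\|A^{-1}b\|\le\|DF(\xi)^{-1}b\|/R$.

Let $\tau=\min(1/D,\rho/(3R))$, and let $y=(y_0,y')$ have norm at most $\tau$. Then
$$H_t(\zeta+y)=(1+y_0)^DF(\xi+h),\qquad h=\frac{Ry'-y_0\xi}{1+y_0},\qquad \|h\|\le3R\|y\|\le\rho .$$
Since $|1+y_0|^D\le3$, Lemma 2 gives $\|A^{-1}H_t(\zeta+y)\|\le C\tau$. By Cauchy's estimate and polarization,
$$\|A^{-1}D^jH_t(\zeta)/j!\|\le Ce^j\tau^{1-j}.$$
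As $\|\zeta\|\le\sqrt2$, it follows that $\gamma(H_t,\zeta)\le C/\tau$. ∎

A long path does not by itself give a lower bound, since an NCM sequence might jump between nearby strands or to another zero. The proof of the next proposition excludes both.

**PROPOSITION 2.** *For all $t,t'\in[0,4N]$ we have $d_R(\zeta(t),\Sigma_{H_{t'}})\le\rho/R$. Every NCM sequence belonging to the path $(H_t,\zeta(t))$ satisfies*
$$k\ge n2^r/(16\rho).$$

*Proof.* Replace the coordinate $q$ of $\zeta(t)$ by $0$. This moves the point by at most $\rho/R$. At the new point, the component of $H_{t'}$ coming from $pq$ has zero gradient. This proves the first assertion.

Consider one step, from $(H_t,\zeta(t))$ to $(H_{t'},\zeta')$. By Theorem 4(b), $\gamma(H_{t'},\zeta(t))\ge R/(4\rho)$. By Theorem 4(a),
$$d_R(\zeta(t),\zeta')\le4\sigma\alpha_0\,\rho/R\le\rho/(20R).$$
The point $\zeta(t)$ is within $\pi/4$ of $(1,0,\dots,0)$. Within $\pi/3$ of that point, the affine chart $x_0=1$ multiplies lengths by at most $4$. So $\zeta'=(1,\xi'/R)$, where $F_{t'}(\xi')=0$ and
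$$\|\xi'-\xi(t)\|\le\rho/5\le\varepsilon/10. \tag{8}$$
Primes will denote values at $\xi'$.

The Newton iterates of a real point for a real system are real, so $\xi'$ is real. Since $w_j\ge\varepsilon$, (8) shows that one of $u_j',v_j'$ is positive. Their product is $\varepsilon^2$, so both are. Hence $\xi'=\xi(t')$. By induction, the whole sequence lies on the curve, and (8) holds at every step.

We claim that every step also satisfies
$$|t'-t|\le1/24,\qquad |X_0'-X_0|\le\ell/4. \tag{9}$$
Choose $s$ with $|t-4s|\le2$. Then $a_s\ge1/5$, so $a_s'\ge1/6$. By (3),
$$(t'-t)a_s'=(b_s'-b_s)-(t-4s)(a_s'-a_s),$$
and (8) gives the first inequality.

For the second, suppose that $X_{j-1}X'_{j-1}\ge0$. Then Lemma 1(ii) gives
$$|X'_{j-1}-X_{j-1}|\le|X_j'-X_j|+3\varepsilon. \tag{10}$$
If instead the signs are opposite, then $\varepsilon$ lies between $u_j$ and $u_j'$, and also between $v_j$ and $v_j'$. By (8), all four numbers are at most $1.1\varepsilon$. So $|X_{j-1}|$ and $|X'_{j-1}|$ are at most $\varphi(1.1\varepsilon)\le1.5\varepsilon$, and (10) holds again. Summing over $j$ and using (2), we get $|X_0'-X_0|\le\ell|z'-z|+3r\varepsilon\le\ell/4$.

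It remains to count the oscillations of $z$. For $0\le\nu\le2N$, let $i_\nu$ be the first index with $t_{i_\nu}\ge2\nu$. By (9), these indices increase and $t_{i_\nu}\le2\nu+1/24$. By Lemma 1(i), at the index $i_\nu$ we have $S\ge11/12$ if $\nu$ is even and $S\le3/4$ if $\nu$ is odd. Thus $X_0$ crosses the interval $[-W_0/4,-W_0/8]$ at least $2N$ times.

This interval contains $2^{r-4}+1$ multiples of $2\ell$. By (9), each crossing passes within $\ell/4$ of all of them, in order. The map $T_r\circ\dots\circ T_1$ is 1-Lipschitz and takes the value $(-1)^s\ell$ at each point $2s\ell$ of $[-W_0,W_0]$, $s\in\mathbb Z$. Indeed, the first $r-2$ folds preserve the parity of $s$ and lead into $[-4\ell,4\ell]$, where the claim is checked directly. By Lemma 1(ii) and (2),
$$|X_0-2s\ell|\le\ell/4\quad\text{implies}\quad(-1)^sz\ge1/2 .$$
The total variation of $z$ along the sequence is therefore at least $2N\cdot2^{r-4}\ge n2^r/64$. By (8), each step contributes at most $\rho/5$. ∎

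We turn to the upper bounds. For subspaces $U,V$ of a finite-dimensional complex normed space, the gap
$$\theta(U,V)=\max\{\operatorname{dist}(v,U):v\in V,\ \|v\|\le1\}$$
lies in $[0,1]$. A vector of norm at most $1$ in a third subspace $W$ is within $\theta(V,W)$ of a vector of $V$ of norm at most $1+\theta(V,W)$. This gives the classical inequality [7, Chap. IV]
$$1+\theta(U,W)\le(1+\theta(U,V))(1+\theta(V,W)). \tag{11}$$

The next proposition resembles Spijker's bound [12] for the length of a rational curve. What matters here is that the constant is the same for every norm.

**PROPOSITION 3.** *Let $P,Q$ be linear maps from $\mathbb C^m$ to a finite-dimensional complex normed space, and let $U_t$ be the image of $P+tQ$. For all real $t_0<\dots<t_k$,*
$$\sum_{i=1}^k\theta(U_{t_{i-1}},U_{t_i})\le600\,m .$$

*Proof.* Let $\delta$ be the smallest length of an interval $I_i=[t_{i-1},t_i]$. Subdivide each interval into equal parts with lengths in $[\delta,2\delta]$. By (11) and the inequalities $\theta\log2\le\log(1+\theta)\le\theta$, the old sum is at most $1/\log2$ times the new one. So it suffices to prove the bound $411m$ when $\delta\le|I_i|\le2\delta$ for all $i$.

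Let $\theta_i$ be the $i$th term of the sum. By the Hahn–Banach theorem there are $\lambda_i\in\mathbb C^m$ and a linear form $\psi_i$ vanishing on $U_{t_{i-1}}$ such that
$$\|\psi_i\|\le1,\qquad\|(P+t_iQ)\lambda_i\|\le1,\qquad\psi_i((P+t_iQ)\lambda_i)=\theta_i .$$
The matrix $G_{ij}=\psi_i(Q\lambda_j)$ has rank at most $m$, and
$$(t_j-t_{i-1})G_{ij}=\psi_i((P+t_jQ)\lambda_j).$$
Thus $G_{ii}=\theta_i/|I_i|$ and $|t_j-t_{i-1}|\,|G_{ij}|\le1$. If $|i-j|\ge2$, then $|x-y|\le5|t_j-t_{i-1}|$ for $x\in I_i$ and $y\in I_j$. Hence
$$|I_i|\,|I_j|\,|G_{ij}|^2\le25\int_{I_i}\!\int_{I_j}\frac{dx\,dy}{(x-y)^2}. \tag{12}$$

Group consecutive intervals into blocks $J_1,\dots,J_b$, so that the $\theta_i$ in each block add up to a number in $[1,2)$ and those left over add up to less than $1$. Then $\sum\theta_i\le2b+1$, and we may assume $b\ge2$.

Suppose that $|J_s|\le|J_{s+1}|$ for at least half of the indices $s<b$. Among these indices, keep a set $\mathcal S$ of at least $(b-1)/4$ having the same parity. For $s\in\mathcal S$, every later block with index in $\mathcal S$ is at distance at least $|J_s|$ from $J_s$. So the integral of $(x-y)^{-2}$ over $x\in J_s$ and $y$ in these later blocks is at most $1$. Therefore
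$$\sum_{\substack{s,s'\in\mathcal S\\ s\ne s'}}\int_{J_s}\!\int_{J_{s'}}\frac{dx\,dy}{(x-y)^2}\le2|\mathcal S|. \tag{13}$$
In the opposite case, exchanging left and right gives a set $\mathcal S$ with the same properties.

Independently for each $s\in\mathcal S$, choose an interval $I_{i(s)}$ of the block $J_s$, with probability proportional to $\theta_i$. The probability of choosing $I_i$ is at most $\theta_i$. The matrix
$$M_{ss'}=\frac{G_{i(s)i(s')}}{\sqrt{G_{i(s)i(s)}\,G_{i(s')i(s')}}}\qquad(s,s'\in\mathcal S)$$
has unit diagonal and rank at most $m$. For $s\neq s'$, the expectation of $|M_{ss'}|^2$ is at most the sum of the left-hand sides of (12) over $I_i\subset J_s$ and $I_j\subset J_{s'}$. By (13), some choice gives a Frobenius norm with $\|M\|_F^2\le51|\mathcal S|$.

The standard inequality $|\operatorname{tr}M|^2\le\operatorname{rank}(M)\,\|M\|_F^2$ (compare Alon [1]) now yields $|\mathcal S|\le51m$. So $b\le204m+1$ and $\sum\theta_i\le411m$. ∎

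The last proposition is a routine estimate of the kind found in [3, Chap. 14]. We prove the version that we need.

**PROPOSITION 4.** *There is a universal constant $c_0>0$ such that the following holds. Let $m=n$, $f(\zeta)=0$, $\gamma(f,\zeta)<\infty$ and $d_R(x,\zeta)\gamma(f,\zeta)\le c_0$. Then $\gamma(f,x)\le2\gamma(f,\zeta)$, and $\alpha(f,x)\le\alpha_0$ with associated zero $\zeta$.*

*Proof.* Put $\delta=d_R(x,\zeta)$, $\gamma=\gamma(f,\zeta)$ and $u=\delta\gamma$. Choose unit representatives with $\|x-\zeta\|\le\delta$. Let $g=(Df(\zeta)|_{\zeta^\perp})^{-1}f$, so that $Dg(\zeta)$ is the orthogonal projection onto $\zeta^\perp$. Taylor expansion at $\zeta$ gives
$$\|g(x)\|\le\frac\delta{1-u},\qquad\|Dg(x)-Dg(\zeta)\|\le\frac1{(1-u)^2}-1,\qquad\Big\|\frac{D^jg(x)}{j!}\Big\|\le\frac{\gamma^{j-1}}{(1-u)^{j+1}} .$$
The projection multiplies the norm of a vector of $x^\perp$ by at least $\cos\delta\ge\cos u$. So $\|(Dg(x)|_{x^\perp})^{-1}\|\le1+O(u)$. For small $c_0$ we obtain $\beta(f,x)\le2\delta$, $\gamma(f,x)\le2\gamma$ and $\alpha(f,x)\le4c_0\le\alpha_0$.

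By Theorem 4(a), the associated zero is within $5\delta$ of $\zeta$. Write it as $\zeta+v$ with $v\perp\zeta$ and $\|v\|\le6\delta$. Then
$$0=\|g(\zeta+v)\|\ge\|v\|\Big(1-\frac{6u}{1-6u}\Big),$$
so $v=0$. ∎

*Proof of Theorem 1.* Take $\varepsilon=C_1\ell^{3/2}/\Gamma$, with $C_1$ a large universal constant. If the constant in the hypothesis on $\Gamma$ is large enough, then $\varepsilon\le2^{-10}$. By Proposition 1, after rescaling $t$, the pair $(H_t,\zeta(t))$ is a $\Gamma$-path. By Theorem 4(b) and Proposition 2, the distance from $\zeta(t)$ to $\Sigma_{H_t}$ lies between $1/(4\Gamma)$ and $\rho/R=C_1/(3\Gamma)$.

Put $B=1/(16\varepsilon)$. Proposition 2 gives $k\ge nB\,2^r\ell$. If $r=\lfloor n/4\rfloor$, this is at least $nB\,2^{n/4}$. Otherwise $2^{r+2}\ell>L$, and so
$$k\ge n(2\varepsilon)^{-\ell}/64\ge nB^\ell. \qquad ∎$$

*Proof of Theorem 3.* Give the polynomials of degree at most $D$ on $\mathbb C^{n+1}$ the supremum norm on the unit sphere. Let $U_t$ be the span of the components of $H_t$. These subspaces have the form required in Proposition 3.

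Fix $i$ with $\alpha_i>0$. Write $f=H_{t_i}$ and $x=\zeta_{i-1}$, with $\|x\|=1$, and let $\alpha,\beta,\gamma$ be the values at $(f,x)$. Put $g=(Df(x)|_{x^\perp})^\dagger f$. Since $Df(x)g(x)=f(x)$, Euler's identities give
$$Df(x)x=f(x)+D^2f(x)(x,g(x)).$$
Hence $\|Dg(x)x\|\le\beta+2\beta\gamma\le3\alpha$. On $x^\perp$ the map $Dg(x)$ is an orthogonal projection, so $\|Dg(x)\|\le1+3\alpha$. For every unit vector $y$, Taylor expansion at $x$ now gives
$$\|g(y)\|\le\beta+2(1+3\alpha)+\sum_{j=2}^D2^j\gamma^{j-1}\le5(2\gamma)^{D-1}.$$

The polynomial $y\mapsto\langle g(y),g(x)\rangle/\beta$ lies in $U_{t_i}$, has norm at most $5(2\gamma)^{D-1}$, and takes the value $\beta$ at $x$. Every element of $U_{t_{i-1}}$ vanishes at $x$. Therefore
$$\theta(U_{t_{i-1}},U_{t_i})\ge\frac{\beta}{5(2\gamma)^{D-1}}=\frac25\cdot\frac{\alpha_i}{(2\gamma_i)^D}.$$
Sum over $i$ and apply Proposition 3. ∎

*Proof of Theorem 2.* Start from $t_0=0$. Let $t_i$ be the first $t>t_{i-1}$ with $d_R(\zeta(t_{i-1}),\zeta(t))=c_0/\Gamma$, or $t_i=1$ if there is none. By uniform continuity, $t_k=1$ for some $k$. By Proposition 4, the pairs $(H_{t_i},\zeta(t_i))$ form an NCM sequence with $\gamma_i\le2\Gamma$.

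For $1\le i<k$, Theorem 4(a) gives $\alpha_i/\gamma_i\ge c_0/(\sigma\Gamma)$. So each of the first $k-1$ terms in Theorem 3 is at least $c\,\Gamma^{-1}(4\Gamma)^{1-D}$. This proves the first bound.

For the second, note that $k-1$ is at most $\Gamma/c_0$ times the length of the curve $\zeta(t)$. This curve is real analytic, by the implicit function theorem. Cover projective space by the unit polydiscs of its $n+1$ standard affine charts. In each chart, $d_R$ is at most the Euclidean distance, and the curve satisfies $2n$ real equations of degree at most $D+1$ in $t$ and the $2n$ real coordinates.

Fix one real coordinate and a regular value of it along the curve. Each time at which this value is taken gives a nondegenerate solution of these equations together with one linear equation. By Bézout's theorem there are at most $(D+1)^{2n}$ such times. Integrating over the values in $[-1,1]$, the variation of the coordinate inside the polydisc is at most $2(D+1)^{2n}$. The length of the curve is thus at most $4n(n+1)(D+1)^{2n}$, and the second bound follows. ∎

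## REFERENCES

1. Alon, N. (2009), Perturbed identity matrices have high rank: Proof and applications, *Combin. Probab. Comput.* **18**, 3–15.
2. Armentano, D., Beltrán, C., Bürgisser, P., Cucker, F., and Shub, M. (2016), Condition length and complexity for the solution of polynomial systems, *Found. Comput. Math.* **16**, 1401–1422.
3. Blum, L., Cucker, F., Shub, M., and Smale, S. (1998), "Complexity and Real Computation," Springer-Verlag, New York.
4. Dedieu, J.-P., and Shub, M. (2000), Multihomogeneous Newton methods, *Math. Comp.* **69**, 1071–1098.
5. Dedieu, J.-P., and Smale, S. (1998), Some lower bounds for the complexity of continuation methods, *J. Complexity* **14**, 454–465.
6. Hauenstein, J. D., and Liddell, A. C. (2016), Certified predictor–corrector tracking for Newton homotopies, *J. Symbolic Comput.* **74**, 239–254.
7. Kato, T. (1966), "Perturbation Theory for Linear Operators," Springer-Verlag, Berlin.
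8. Lairez, P. (2020), Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems, *J. Amer. Math. Soc.* **33**, 487–526.
9. Murty, K. G. (1980), Computational complexity of parametric linear programming, *Math. Programming* **19**, 213–219.
10. Shub, M. (2009), Complexity of Bezout's theorem. VI. Geodesics in the condition (number) metric, *Found. Comput. Math.* **9**, 171–178.
11. Shub, M., and Smale, S. (1993), Complexity of Bézout's theorem. I. Geometric aspects, *J. Amer. Math. Soc.* **6**, 459–501.
12. Spijker, M. N. (1991), On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem, *BIT* **31**, 551–555.
13. Telgarsky, M. (2016), Benefits of depth in neural networks, *Proc. Mach. Learn. Res.* **49**, 1517–1539.
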